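# A Square-Root Law for Maximal-Shift Accounting of Non-Monotone Differentially Private Mechanisms

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much privacy can be lost when an additive vector mechanism is analyzed only at shifts whose $\ell^2$ norm equals the sensitivity. Such an analysis is known to be exact for monotone, spherically symmetric noise. First, we drop both hypotheses. Suppose the analysis reports $(\varepsilon,\delta)$, where $\varepsilon>0$ is fixed, $\delta\to0$, and the dimension is $m\ge4\log(1/\delta)$. Over all noise densities and all numbers of nonadaptive compositions, the worst true value of $\delta$ is $(1+o(1))\sqrt{(e^\varepsilon-1)\delta}$. For spherically symmetric noise it is half of this. Second, for spherically symmetric noise and $m>160$, we prove a square-root bound under adaptive composition, with an additive term $O((e^\varepsilon-1)/m)$. Third, for one query and $\delta=0$, we bound the worst true value on both sides by densities of sets avoiding unit distance. Finally, the maximal shift is asymptotically worst for an $f$-divergence, over all spherically symmetric noise as $m\to\infty$, if and only if the symmetrized divergence is Hilbertian.**

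Complete proofs are given in the appendices.

## I. Introduction

Differential privacy (DP) [2] is a worst-case guarantee. A mechanism that adds noise to a vector query must be checked against every shift in a ball whose radius is the sensitivity. After $k$ compositions, the check ranges over a product of $k$ balls.

Alghamdi *et al.* [1] proved that this maximization is unnecessary when the noise density is spherically symmetric and non-increasing in the radius. A shift of maximal length is then worst for every $f$-divergence [1, Lemma 1 and Proposition 1], so one pair of distributions can be handed to a numerical accountant [3]. They single out accounting for non-monotone vector noise as a difficulty, and for this reason design only monotone mechanisms [1, Remark 4]. Other reductions to the maximal shift also assume a shape, such as log-concavity [4] or a non-increasing generalized gamma profile [5, Lemma 4.2].

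Good noise need not have such a shape. The scalar cactus mechanism [6] and the Gaussian mixtures of [7] are multimodal, and their analyses examine a grid of shifts. With no assumption on the shape, the only comparison we know of is group privacy [8]. In dimension at least two, a short shift is a sum of two maximal ones, so $(\varepsilon,\delta)$ at maximal shifts implies $(2\varepsilon,(1+e^\varepsilon)\delta)$ at all shifts. This doubles the budget.

We determine how far the maximal-shift principle of [1] extends at the *same* $\varepsilon$. All results concern additive noise with a density on $\mathbb R^m$, $\ell^2$ sensitivity, and no subsampling. We prove the following.

- For any noise, $m\ge3$, and any number of nonadaptive compositions, a reported $\delta$ implies a true value of at most $\sqrt{(e^\varepsilon-1)\delta}$ plus lower-order terms. For fixed $\varepsilon$, these terms are linear in $\delta$ or exponentially small in $m$. For spherically symmetric noise, the leading constant tends to $1/2$ as $m\to\infty$.
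- Both constants are optimal as $\delta\to0$ with $\varepsilon>0$ fixed, already for one query. The square root is necessary for every fixed number of compositions, even if $\varepsilon$ is relaxed to any value below $2\varepsilon$.
- For spherically symmetric noise and $m>160$, a square-root bound holds under adaptive composition. Its additive term $O((e^\varepsilon-1)/m)$ does not accumulate over the steps.
- For one query, $m\ge3$, fixed $\varepsilon>0$, and reported $\delta=0$, the worst true value lies between constant multiples of the largest densities of unit-distance-avoiding sets in $\mathbb R^m$ and $\mathbb R^{m-1}$.
- For spherically symmetric noise and $m\ge2$, [1, Proposition 1] survives without monotonicity, up to a factor tending to one with $m$, exactly for the Hilbertian divergences. For the KL-divergence it fails by an unbounded factor in every such dimension.

The upper bounds use the smallest eigenvalue of spherical averaging, as do the Hoffman-type bounds for distance-avoiding sets in [9], [10]. The classification builds on Schoenberg's work [11], [12].

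Sec. II sets up the problem. Sec. III states the upper bounds, and Sec. IV the lower bounds. Sec. V treats $f$-divergences.

### A. Notation and Assumptions

The sensitivity is normalized to $1$, and $p$ is a Borel probability density on $\mathbb R^m$. We write $T_ap=p(\cdot-a)$, and call $p$ *isotropic* if it is spherically symmetric. Logarithms are natural. For $\varepsilon\ge0$, set
$$\gamma:=e^\varepsilon,\qquad g:=e^\varepsilon-1,\qquad \mathsf E_\gamma(u\|v):=\int(u-\gamma v)^+ .$$

For $n\ge2$, let $U_n$ be one coordinate of a uniform unit vector in $\mathbb R^n$. With $\nu=n/2-1$, put
$$\Omega_n(r):=\mathbb E\cos(rU_n)=\Gamma(\nu+1)(2/r)^\nu J_\nu(r),\qquad \eta_n:=-\min_r\Omega_n(r).$$
We use the following standard properties of these Bessel functions (see, e.g., [9], [10]).

- We have $\Omega_n'(r)=-(r/n)\Omega_{n+2}(r)$, and $\Omega_n(r)\to0$ as $r\to\infty$.
- The function $\Omega_n$ decreases from $1$ to $-\eta_n<0$, and thereafter $|\Omega_n|\le\eta_n$. The last bound holds because Bessel's equation makes $\Omega_n^2+\Omega_n'^2$ non-increasing.
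- We have $\eta_n\le\eta_2<1/2$, since $\Omega_n$ is a scale mixture of $\Omega_2=J_0$.

Since $J_\nu>0$ on $(0,\nu]$ and $|J_\nu|\le1$, for $n\ge3$ we also have
$$\eta_n\le\Gamma(\nu+1)(2/\nu)^\nu=O\big(\sqrt n\,(2/e)^{n/2}\big)=O(e^{-0.15n}).\tag{1}$$

## II. Differential Privacy and Maximal-Shift Accounting

For $\boldsymbol a=(a_1,\dots,a_k)\in(\mathbb R^m)^k$, define
$$H(\boldsymbol a):=\mathsf E_\gamma\big(p^{\otimes k}\,\|\,T_{a_1}p\otimes\cdots\otimes T_{a_k}p\big).$$
The true privacy parameter of the nonadaptive $k$-fold composition, and the value reported by maximal-shift accounting, are
$$\delta_k(\varepsilon):=\sup_{\|a_1\|,\dots,\|a_k\|\le1}H(\boldsymbol a),\qquad \hat\delta_k(\varepsilon):=\sup_{\|a_1\|=\dots=\|a_k\|=1}H(\boldsymbol a).$$
The first is the quantity in [1, Eq. (3)]. For isotropic noise, the second equals $H(e_1,\dots,e_1)$.

In adaptive composition, the two answers to query $i$ are Borel functions $x_i,x_i'$ of the earlier outputs $y_{<i}$, with $\|x_i-x_i'\|\le1$. We denote by $\delta_k^{\rm ad}(\varepsilon)$ the supremum of $\mathsf E_\gamma$ between the densities
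$$\prod_{i=1}^k p(y_i-x_i(y_{<i}))\quad\text{and}\quad\prod_{i=1}^k p(y_i-x_i'(y_{<i})).\tag{2}$$

**Definition 1.** The worst true value compatible with a reported value $\delta$ is
$$\Delta_{m,k}(\varepsilon,\delta):=\sup\{\delta_k(\varepsilon):\ p\text{ is a density on }\mathbb R^m,\ \hat\delta_k(\varepsilon)\le\delta\}.$$
Restricting $p$ to be isotropic gives $\Delta^{\rm iso}_{m,k}(\varepsilon,\delta)$.

*Remark 1.* In one dimension, the reported value gives no guarantee. For $\varepsilon>0$, the density proportional to $e^{-\varepsilon|z|}\mathbf 1\{z\bmod1<1/2\}$ has $\hat\delta_1(\varepsilon)=0$ and $\delta_1(\varepsilon)=1$.

## III. The Square-Root Law

In high dimension, maximal shifts control all shifts, whatever the noise.

**Theorem 1.** *Let $m\ge3$, $k\ge1$, $\varepsilon,\delta\ge0$, and $\eta=\eta_{m-1}$. Then*
$$\Delta_{m,k}(\varepsilon,\delta)\le\sqrt{\frac{g\delta}{1-\eta}}+\frac{2\delta+\eta g}{1-\eta}.\tag{3}$$

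For instance, let $m=200$. By (1) and (3), a reported guarantee of $(1,10^{-12})$ implies a true guarantee of $(1,1.4\times10^{-6})$, for every density and every $k$.

The proof makes the short shift a side of a random rectangle with unit diagonals. For isotropic noise, the rectangle can be replaced by a prism over a simplex, which halves the constant.

**Theorem 2.** *Let $k\ge1$ and $\varepsilon,\delta\ge0$. Let $L$ be an integer with $2\le L\le(m-1)/2$, and let $\eta=\eta_{m-2L+1}$. Then*
$$\Delta^{\rm iso}_{m,k}(\varepsilon,\delta)\le\frac{L+1}{2L}\sqrt{\frac{1+\eta}{1-\eta}\,g\delta}+\frac{7\delta+\eta g}{1-\eta}.$$

Under adaptive composition, the two short sides of the rectangle belong to different histories and may have different lengths. A modified coupling still gives a bound that is uniform in $k$.

**Theorem 3.** *Let $p$ be isotropic, $m>160$, $k\ge1$, and $\varepsilon\ge0$. If $\hat\delta_k(\varepsilon)\le\delta$, then $\delta_k^{\rm ad}(\varepsilon)$ is at most the right side of* (3) *with $\eta=80/(m-1)$.*

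## IV. Optimality of the Square-Root Law

The lower bounds come from multiplying a slowly varying density by a sparse pattern of peaks and troughs. A short shift often carries a peak onto a neighboring trough. A maximal shift does so only by coincidence.

**Theorem 4.** *Fix $\varepsilon>0$ and $k\ge1$, and let $c_k=(1+(1-1/k)\cosh\varepsilon)^{-1/2}$. As $\delta\to0$,*
$$\inf_{m\ge2}\Delta_{m,k}(\varepsilon,\delta)\ge(c_k-o(1))\sqrt{g\delta},\qquad \inf_{m\ge2}\Delta^{\rm iso}_{m,k}(\varepsilon,\delta)\ge\Big(\frac{c_k}2-o(1)\Big)\sqrt{g\delta}.$$

Note that $c_1=1$. If $m\ge4\log(1/\delta)$ and $L=\lceil\sqrt m\rceil$, then (1) makes the values of $\eta$ in Theorems 1 and 2 of order $o(\sqrt\delta)$. The upper and lower bounds therefore meet.

**Corollary 1.** *Fix $\varepsilon>0$. As $\delta\to0$, uniformly over $m\ge4\log(1/\delta)$,*
$$\sup_{k\ge1}\Delta_{m,k}(\varepsilon,\delta)\sim\sqrt{(e^\varepsilon-1)\delta},\qquad \sup_{k\ge1}\Delta^{\rm iso}_{m,k}(\varepsilon,\delta)\sim\tfrac12\sqrt{(e^\varepsilon-1)\delta}.$$
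*The same asymptotics hold for $k=1$ alone.*

*Remark 2.* Suppose the true parameter is instead evaluated at a fixed $\varepsilon'\in(\varepsilon,2\varepsilon)$. Then Theorem 4 and Corollary 1 hold with their right sides multiplied by $(\gamma^2-e^{\varepsilon'})/(\gamma^2-\gamma)$. For the upper bounds, use convexity of $\mathsf E_\gamma$ in $\gamma$ to interpolate with the group-privacy bound $\delta_k(2\varepsilon)\le(1+\gamma)\delta$. For the lower bounds, each peak–trough pair in Appendix E contributes $\gamma-e^{\varepsilon'}/\gamma$ in place of $g$. So the full doubling of $\varepsilon$ is needed to keep a bound linear in $\delta$.

The term of (3) that remains at $\delta=0$ cannot be removed. Let $\mu_n$ be the supremum of the upper densities, along cubes, of measurable subsets of $\mathbb R^n$ with no two points at distance $1$ [13].

**Theorem 5.** *For $m\ge3$ and $\varepsilon>0$,*
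$$\frac{g\,\mu_m}{2+g\,\mu_m}\le\Delta_{m,1}(\varepsilon,0)\le\frac{g\,\mu_{m-1}}{1-2\mu_{m-1}}.$$

*Remark 3.* Equilateral triangles give $\mu_n\le1/3$ for $n\ge2$. Sphere packings give $\mu_n\ge4^{-n}$, and [10] gives $\mu_n\le(1.268+o(1))^{-n}$. Hence $\Delta_{m,1}(\varepsilon,0)=e^{-\Theta(m)}$ for fixed $\varepsilon>0$. Finding the exact exponent is equivalent to finding that of $\mu_m$, which we do not attempt. We also leave open the optimal constants for a fixed $k\ge2$ and for adaptive composition.

## V. Isotropic Mechanisms and $f$-Divergences

We now ask when the maximal shift is nearly worst in a multiplicative sense. Let $f:(0,\infty)\to\mathbb R$ be convex and not affine, with $f(1)=0$. Its symmetrized kernel is
$$\Phi(x,y):=\tfrac12\big[yf(x/y)+xf(y/x)\big]\ge0,$$
extended to zero arguments by limits. For isotropic $p$, the substitution $z\mapsto a-z$ shows that
$$D_f(p\|T_ap)=\int\Phi(p(z),p(z-a))\,dz.\tag{4}$$

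**Definition 2.** We call $f$ *Hilbertian* if $\sum_{i,j}c_ic_j\Phi(x_i,x_j)\le0$ for all finite families of numbers $x_i>0$ and $c_i\in\mathbb R$ with $\sum_ic_i=0$.

By Schoenberg's theorem [11], this holds exactly when $\Phi(x,y)=\|\iota(x)-\iota(y)\|^2$ for a map $\iota$ into a Hilbert space. Examples are total variation, squared Hellinger distance, and the Jensen–Shannon divergence [14].

Let $K_m(f)\in[1,\infty]$ be the infimum of the constants $K$ such that
$$D_f(p\|T_ap)\le K\,D_f(p\|T_{e_1}p)$$
for all isotropic $p$ on $\mathbb R^m$ and all $\|a\|\le1$. For monotone isotropic $p$, [1, Proposition 1] allows $K=1$. Define also
$$\kappa_m:=\sup_{0<r\le r'}\frac{1-\Omega_m(r)}{1-\Omega_m(r')}.$$

**Theorem 6.** *Let $m\ge2$.*

1. *If $f$ is Hilbertian, then*
$$1+\frac{\eta_m}2\le K_m(f)\le\kappa_m\le\frac{1+\eta_m}{1-\eta_m}.$$
*If in addition $f''(1)$ exists and is positive, then $K_m(f)=\kappa_m$.*
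2. *If $f$ is not Hilbertian, then $K_m(f)\ge1+c_f$, where $c_f>0$ does not depend on $m$.*
3. *For every $M>0$, there are an isotropic $p$ and a shift $\|a\|<1$ whose KL-divergences satisfy*
$$D(p\|T_{e_1}p)<1/M,\qquad D(p\|T_ap)>M.$$
*Moreover, $p$ has finite variance, and its log-likelihood ratios are uniformly bounded over shifts in the unit ball.*

*Remark 4.* By [1, Theorem 1], for noise with bounded log-likelihood ratios and fixed $\delta\in(0,1/2)$, the budget $\varepsilon$ per composition converges to $\sup_{\|a\|\le1}D(p\|T_ap)$. The law of large numbers gives the limit $D(p\|T_{e_1}p)$ for maximal-shift accounting. Thus, in the large-composition regime, the reported rate can be arbitrarily small while the true rate is arbitrarily large. This is consistent with Theorem 1, because $g$ then grows exponentially in $k$.

## Appendix A: Proof of Theorem 1

Call a symmetric Borel measure $\pi$ on $\mathbb R^N\times\mathbb R^N$ an *$\eta$-coupling* if its marginals are Lebesgue measure and
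$$\int F(z)\overline{F(z')}\,d\pi\ge-\eta\|F\|_2^2\qquad\text{for all }F\in L^2(\mathbb R^N).\tag{5}$$

**Lemma 1.** *Let $u,v$ be densities, and let $\pi$ be an $\eta$-coupling with $0\le\eta<1$. If $\int(u(z)-\gamma v(z'))^+d\pi\le\delta$, then $\mathsf E_\gamma(u\|v)$ is at most the right side of* (3).

*Proof.* Let $d=\mathsf E_\gamma(u\|v)$, and assume $d>0$. For $t>0$, define
$$A_t=\{u>t\},\qquad C_t=\{\gamma v\le t\},\qquad S_t=A_t\cap C_t,\qquad B_t=(A_t\cup C_t)^c.$$
Tonelli's theorem gives
$$\int_0^\infty|S_t|\,dt=d,\qquad\int_0^\infty|B_t|\,dt=g+d,\qquad\int_0^\infty\pi(A_t\times C_t)\,dt\le\delta.\tag{6}$$
Let $F_t=(1-c)\mathbf 1_{S_t}-c\mathbf 1_{B_t}$, where $c=d/(g+2d)$. For all $z,z'$,
$$\mathbf 1_{S_t}(z)+\mathbf 1_{S_t}(z')\le(F_t(z)-F_t(z'))^2+\mathbf 1_{A_t}(z)\mathbf 1_{C_t}(z')+\mathbf 1_{A_t}(z')\mathbf 1_{C_t}(z).$$
Indeed, if both points lie in $S_t$, both products equal $1$. If one lies in $S_t$ and the other in $B_t$, the square equals $1$. If one lies in $S_t$ and the other in $A_t\cup C_t$, at least one product equals $1$.

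Integrate against $\frac12\,d\pi\,dt$. By (5) and (6),
$$d\le\delta+(1+\eta)\big[(1-c)^2d+c^2(g+d)\big]=\delta+(1+\eta)\frac{d(g+d)}{g+2d}.$$
This rearranges to $(1-\eta)d^2\le(2\delta+\eta g)d+g\delta$. Finally, $d^2\le b_1d+b_2$ with $b_1,b_2\ge0$ implies $d\le b_1+\sqrt{b_2}$. ∎

To prove the theorem, fix $\boldsymbol a$ with all $\|a_i\|\le1$. Let $u=p^{\otimes k}$ and $v=u(\cdot-\boldsymbol a)$. Independently for each $i$, choose $b_i$ uniformly on the sphere of radius $\sqrt{1-\|a_i\|^2}$ in an $(m-1)$-dimensional subspace orthogonal to $a_i$. Let $\pi$ be the measure of $(z,z+\boldsymbol b)$, where $z$ has Lebesgue measure.

The operator $F\mapsto\mathbb EF(\cdot+\boldsymbol b)$ has a Fourier multiplier that is a product of $k$ values of $\Omega_{m-1}$. A product of numbers in $[-\eta,1]$ lies in $[-\eta,1]$, so $\pi$ is an $\eta$-coupling. Each $a_i-b_i$ is a unit vector, and hence
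$$\int(u(z)-\gamma v(z'))^+d\pi=\mathbb EH(\boldsymbol a-\boldsymbol b)\le\hat\delta_k(\varepsilon).$$
Lemma 1 completes the proof. ∎

## Appendix B: Proof of Theorem 2

Let $p$ be isotropic with $\hat\delta_k(\varepsilon)\le\delta$. Fix $\boldsymbol a$ with all $\|a_i\|\le1$ and $d=H(\boldsymbol a)>0$, and let $u=p^{\otimes k}$.

Let $w_1,\dots,w_{2L}\in\mathbb R^m$ be the vertices of a centered regular simplex with unit edges. Put $\boldsymbol v_j=(\|a_1\|w_j,\dots,\|a_k\|w_j)$. Choose the $b_i$ as in Appendix A, but in the orthogonal complement of the simplex, which has dimension $m-2L+1$.

Below, integrals and inner products are over $(z,t)\in\mathbb R^{mk}\times(0,\infty)$. The operator $\mathsf MF(z,t)=\mathbb EF(z+\boldsymbol b,t)$ is symmetric and satisfies $-\eta I\preceq\mathsf M\preceq I$ on $L^2$. Define
$$A_j=\mathbf 1\{u(z+\boldsymbol v_j)>t\},\qquad C_j=\mathbf 1\{\gamma u(z+\boldsymbol v_j)\le t\},$$
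$$\alpha=\frac1L\sum_{j\le L}A_j,\qquad\beta=\frac1L\sum_{j>L}C_j,\qquad\rho=(1-\alpha)(1-\beta),\qquad\phi=\frac{2\alpha\beta}{\alpha+\beta},$$
with $0/0=0$. For $j\ne l$, the blocks of $\boldsymbol v_j-\boldsymbol v_l$ have the same lengths as those of $\boldsymbol a$. The blocks of $\boldsymbol v_j-\boldsymbol v_l-\boldsymbol b$ have length $1$. Isotropy therefore gives
$$\int\alpha\beta=d,\qquad\int\rho=g+d,\qquad\langle\alpha,\mathsf M\beta\rangle\le\delta.$$

*A lower bound on $\int\phi$.* Every permutation of the $w_j$ is induced by an orthogonal map. Thus integrals of products of the $A_j$ and $C_j$ are invariant under permuting the indices. Since $A_2+C_2\le1$,
$$\int\alpha\beta(\alpha+\beta)=\frac{2d}L+\frac{L-1}L\int A_1(A_2+C_2)C_3\le\frac{L+1}Ld.$$
Cauchy–Schwarz gives $d^2\le\frac12\int\phi\cdot\int\alpha\beta(\alpha+\beta)$. Hence
$$d\le c\int\phi,\qquad c:=\frac{L+1}{2L}\le\frac34.\tag{7}$$

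*An upper bound on $\int\phi$.* Since $\phi\le\sqrt{\alpha\beta}$, we have $\|\phi\|_2^2\le d$. The arithmetic–geometric mean inequality also gives
$$\langle\phi,\mathsf M\phi\rangle\le\tfrac12\big(\langle\alpha,\mathsf M\beta\rangle+\langle\beta,\mathsf M\alpha\rangle\big)\le\delta.$$
Now use $1\le\alpha+\beta+\rho$ and $\phi\le2\min(\alpha,\beta)$, followed by Cauchy–Schwarz for the positive semidefinite operator $\mathsf M+\eta I$. As $\|\rho\|_2^2\le g+d$, we obtain
$$\int\phi\le4\delta+\langle\phi,(\mathsf M+\eta I)\rho\rangle\le4\delta+\sqrt{(\delta+\eta d)(1+\eta)(g+d)}.$$

Together with (7), this yields $d^2-6\delta d\le c^2(1+\eta)(\delta+\eta d)(g+d)$. Since $c^2(1+\eta)\le1$,
$$(1-\eta)d^2\le(7\delta+\eta g)d+c^2(1+\eta)g\delta.$$
Solving as in Lemma 1 proves the theorem. ∎

## Appendix C: Proof of Theorem 3

Put $n=m-1$ and $\theta=10/n\le1/16$, so that $\eta=8\theta$.

*Step 1: Aligning the shifts.* In (2), choose Borel orthogonal matrices $Q_i(y_{<i})$ that send $x_i'-x_i$ to a nonnegative multiple of $e_1$. The triangular change of variables $z_i=Q_i(y_i-x_i)$ is a bijection preserving Lebesgue measure. It transforms (2) into
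$$u(z)=\prod_ip(z_i),\qquad v(z)=\prod_ip(z_i-s_i(z_{<i})e_1),\qquad s_i\in[0,1].$$
In particular, if all the adaptive shifts have unit length, the divergence equals $\hat\delta_k(\varepsilon)$.

*Step 2: The coupling.* Let $q(s,s')=1-(s+s')^2/4$. Let $z$ have Lebesgue measure, and let $\Theta_1,\dots,\Theta_k$ be independent uniform unit vectors in $e_1^\perp$. Define $z'$ recursively by
$$z_i'-\frac{s'}2e_1=z_i-\frac s2e_1+\sqrt{q(s,s')}\,\Theta_i,\qquad s=s_i(z_{<i}),\quad s'=s_i(z'_{<i}).\tag{8}$$
Let $\pi_i$ be the measure of $(z_{\le i},z'_{\le i})$. Given the two histories, $z_i-se_1/2$ has Lebesgue measure, and (8) adds a symmetric increment to it. By induction, $\pi_i$ is symmetric and has Lebesgue marginals.

The vector
$$z_i-(z_i'-s'e_1)=\tfrac12(s+s')e_1-\sqrt{q(s,s')}\,\Theta_i$$
has unit length. Once all the $\Theta_j$ are fixed, it depends only on $z_{<i}$. By Step 1,
$$\int(u(z)-\gamma v(z'))^+d\pi_k=\hat\delta_k(\varepsilon).$$
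In view of Lemma 1, it remains to prove (5) for $\pi_k$.

*Step 3: A Gaussian approximation.* Set $\omega(x)=\Omega_n(\sqrt{2nx})$ and $h(x)=\omega(x)-e^{-x}$ for $x\ge0$. We claim that
$$h(0)=0,\qquad|h|\le\theta,\qquad|h'|\le\theta.\tag{9}$$
We use the density comparison of Diaconis and Freedman [15]. The density of $\sqrt nU_n$ is $(1-w^2/n)_+^{(n-3)/2}$ times a constant that is at most $(2\pi)^{-1/2}$. Its ratio to the standard normal density is largest at $w^2=3$, where it is at most $e^{9/(2n)}$. The $L^1$ distance between the two densities is therefore at most $2(1-e^{-9/(2n)})\le9/n$. This bounds $|h|$.

Next, $\omega'(x)=-\Omega_{n+2}(\sqrt{2nx})$. The same comparison in dimension $n+2$ gives
$$|h'(x)|\le\frac9n+e^{-nx/(n+2)}-e^{-x}\le\frac9n+\frac2{en}\le\theta.$$

*Step 4: Decomposing the multiplier.* Fix $\lambda\ge0$. For $s,s'\in[0,1]$, write
$$x=\lambda q(s,1),\qquad x'=\lambda q(s',1),\qquad y=\tfrac\lambda2(1-s)(1-s'),\qquad\tau(s)=\min(1,x).$$
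Then $\lambda q(s,s')=x+x'-y$ and $0\le y\le\min(x,x')$. Decompose $\omega(\lambda q(s,s'))=G(s,s')+E(s,s')$, where
$$G(s,s')=\omega(x)\omega(x')+e^{-x-x'}(e^y-1),$$
$$E(s,s')=\big[h(x+x'-y)-h(x')\big]+(1-e^{-x})h(x')-h(x)\omega(x').$$
Expanding $e^y-1$ shows that $G(s,s')=\sum_{j\ge0}f_j(s)f_j(s')$ for bounded real functions $f_j$, with uniform convergence.

By (9), the three terms of $E$ are bounded in absolute value by $2\theta\tau(s)$, $\theta\tau(s)$, and $\theta\tau(s)$. Since $E$ is symmetric,
$$|E(s,s')|\le4\theta\min(\tau(s),\tau(s')).\tag{10}$$
On the diagonal, using $1-e^{-x}\ge(1-e^{-1})\tau(s)$ and $\theta\le1/16$, we get
$$G(s,s)=e^{-2x+y}+h(x)\big(\omega(x)+e^{-x}\big)\le e^{-x}+2\theta\tau(s)\le1-\tau(s)/2.\tag{11}$$

*Step 5: Induction.* The one-point measure $\pi_0$ satisfies (5). Assume that $\pi_{i-1}$ does. In this step, $z,z'$ denote histories of length $i-1$, and $s=s_i(z)$, $s'=s_i(z')$.

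For $F\in L^2(\mathbb R^{mi})$, let $\widehat F(z,\xi)$ be the unitary Fourier transform of $w\mapsto F(z,w+se_1/2)$. By (8), the quadratic form of $\pi_i$ at $F$ equals
$$\int d\xi\int\widehat F(z,\xi)\overline{\widehat F(z',\xi)}\;\omega(\lambda q(s,s'))\,d\pi_{i-1},\qquad\lambda=\frac{\|\xi\|^2-\xi_1^2}{2n}.$$
Fix $\xi$, and apply the induction hypothesis to each function $f_j(s_i(z))\widehat F(z,\xi)$. This shows that $G$ contributes at least $-\eta\int G(s,s)|\widehat F|^2dz$ to the inner integral. By (10) and $2|ab|\le|a|^2+|b|^2$, the term $E$ contributes at least $-4\theta\int\tau(s)|\widehat F|^2dz$.

By (11) and $\eta=8\theta$, the sum is at least $-\eta\int|\widehat F|^2dz$. Integrating over $\xi$ proves (5) for $\pi_i$. ∎

## Appendix D: Patterned Noise

Let $Z_R$ have density proportional to $e^{-\|z\|/R}$. All our examples have the form
$$p_R(z)\propto V(z)e^{-\|z\|/R}.$$
The pattern $V$ may depend on $R$, but takes values in a fixed compact subset of $(0,\infty)$. These densities have finite variance, and bounded log-likelihood ratios over bounded shifts.

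A fixed shift changes the exponential factor by a ratio that tends to $1$ uniformly as $R\to\infty$. Suppose that $(V(Z_R),V(Z_R-a_i))$ converges in law to $(X_i,Y_i)$ for each $i$. Taking these pairs independent, we obtain
$$H(\boldsymbol a)\longrightarrow\frac{\mathbb E\big(\prod_iX_i-\gamma\prod_iY_i\big)^+}{(\mathbb EX_1)^k}.\tag{12}$$
For radial $V$, (4) likewise gives
$$D_f(p_R\|T_{a_1}p_R)\longrightarrow\frac{\mathbb E\Phi(X_1,Y_1)}{\mathbb EX_1}.\tag{13}$$

**Lemma 2.** *Let $m\ge2$. Let $\Psi$ be a Borel function on $(\mathbb R/\mathbb Z)^2$ that is continuous almost everywhere and takes values in a compact subset of $(0,\infty)$. Set $V(z)=\Psi(\|z\|,\sqrt R\|z\|)$. If $\|a\|=s>0$, then $(V(Z_R),V(Z_R-a))$ converges in law to*
$$\big(\Psi(T,\xi),\ \Psi(T+sU_m,\xi')\big),\tag{14}$$
*where $T,\xi,\xi'$ are uniform on $\mathbb R/\mathbb Z$ and $T,\xi,\xi',U_m$ are independent. As $s\to0$, the pair* (14) *converges in law to $(\Psi(T,\xi),\Psi(T,\xi'))$. As $s\to\infty$, it converges to two independent copies of $\Psi(T,\xi)$.*

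*Proof.* Write $\|Z_R\|=RW$, where $W$ has a fixed density and is independent of the direction of $Z_R$. Then $\|Z_R-a\|=RW+sU_m+O_P(1/R)$. Consider
$$\big(\|Z_R\|,\ \sqrt R\|Z_R\|,\ \|Z_R-a\|,\ \sqrt R\|Z_R-a\|\big)\pmod 1.$$
Up to $o(1)$, the Fourier coefficient of its law at $(j_1,j_2,j_3,j_4)$ is
$$\mathbb E\Big[e^{2\pi i(j_1+j_3+(j_2+j_4)\sqrt R)RW}\Big]\,\Omega_m\big(2\pi s(j_3+j_4\sqrt R)\big).$$
By the Riemann–Lebesgue lemma, this tends to zero unless $j_2=j_4=j_1+j_3=0$. In that case it equals $\Omega_m(2\pi sj_3)$. These limits are the Fourier coefficients of $(T,\xi,T+sU_m,\xi')$, and they also identify the limits of this vector as $s\to0$ and $s\to\infty$. In each limit, both arguments of $\Psi$ are uniform points of the torus, so the continuous mapping theorem applies. ∎

To use the lemma, we choose two lengths $s<s'$, take $R$ large, and dilate the noise by $1/s'$. The longer shift then has unit length.

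## Appendix E: Proof of Theorem 4

*Isotropic noise.* For $0<\alpha<1/4$, define
$$\Psi=\begin{cases}x_+&\text{on }[0,2\alpha)\times[0,\frac12),\\ x_-&\text{on }[0,2\alpha)\times[\frac12,1),\\ 1&\text{elsewhere},\end{cases}\tag{15}$$
with $x_+=\gamma$ and $x_-=1/\gamma$.

In the long-shift limit, all $2k$ variables in (12) are independent. Each takes the values $\gamma$ and $1/\gamma$ with probability $\alpha$ apiece. The positive part vanishes unless at least two of the variables differ from $1$. When exactly two do, it is positive in three cases:

- two of the $X_i$ equal $\gamma$, contributing $\gamma g$;
- one $X_i$ equals $\gamma$ and one $Y_j$ equals $1/\gamma$, contributing $g$;
- two of the $Y_j$ equal $1/\gamma$, contributing $g/\gamma$.

The limiting reported value is therefore
$$g\alpha^2\Big[k^2+\binom k2(\gamma+\gamma^{-1})\Big]+O(\alpha^3)=g\,(k\alpha/c_k)^2+O(\alpha^3).\tag{16}$$

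In the short-shift limit, $(X_i,Y_i)$ equals $(\gamma,1/\gamma)$ with probability $\alpha/2$, and $(1,1)$ with probability $1-2\alpha$. So (12) is at least $kg\alpha/2-O(\alpha^2)$.

Neither limit depends on $m$. Choose $\alpha$ so that (16) is strictly below $\delta$ and asymptotic to it. This gives the isotropic bound.

*General noise.* Fix an integer $J$. Tile $\mathbb R^m$ by cubes of side $h$, and group them into rods of $2J$ consecutive cubes along $e_1$. Take $h$ so small that a rod has diameter less than $1$.

On a large torus tiled by these rods, label the rods independently. With probability $1-2\alpha$, put $V=1$ on the rod. Otherwise let $V$ alternate between $\gamma$ and $1/\gamma$ along the rod, with a uniformly random starting value. Extend $V$ periodically.

For a given labeling, let $\nu_b$ be the law of $(V(z),V(z-b))$ when $z$ is uniform on the torus. Points at distance $1$ lie in different rods. So for $\|b\|=1$, the average $\mathbb E\nu_b$ is the product law that led to (16). For $a=he_1$, the average $\mathbb E\nu_a$ gives mass at least $\alpha(1-1/(2J))$ to $(\gamma,1/\gamma)$, and at least $1-4\alpha$ to $(1,1)$.

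For a grid vector $b$, each mass of $\nu_b$ is an average of indicators, each dependent on boundedly many others. Chebyshev's inequality gives $\nu_b-\mathbb E\nu_b\to0$ in probability as the torus grows. For general $b$, the law $\nu_b$ is a deterministic convex combination of the laws at the adjacent grid vectors. Only finitely many grid vectors arise for $\|b\|\le1$. Hence a single labeling makes $\nu_b$ arbitrarily close to $\mathbb E\nu_b$ for all $\|b\|\le1$.

Fix such a labeling. Modulo the period, $Z_R$ converges to the uniform law in total variation, so (12) holds uniformly over shifts in the unit ball. The reported value can thus be made arbitrarily close to (16), while the true value is at least $kg\alpha(1-1/(2J))-O(\alpha^2)$. Let $J\to\infty$ and choose $\alpha$ as before. ∎

## Appendix F: Proof of Theorem 5

*Lower bound.* Take a compact set that avoids distance $1$ and fills nearly a fraction $\mu_m$ of a large cube. By compactness, the union of the grid cubes of side $h$ that meet it still avoids distance $1$ when $h$ is small. Repeat this union periodically, leaving gaps of width at least $2$. We obtain a periodic union of cubes that avoids distance $1$ and has density $w$ arbitrarily close to $\mu_m$.

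Fix $\sqrt\gamma<\beta<\gamma$. On each cube, put $V=\beta$ on the half with larger first coordinate, and $V=1/\beta$ on the other half. Put $V=1$ elsewhere.

Of two points at distance $1$, at least one has $V=1$. The likelihood ratios of $p_R$ at unit shifts are thus at most $\beta e^{1/R}$, so $\hat\delta_1(\varepsilon)=0$ for large $R$.

At the shift $he_1/2$, the pair $(\beta,1/\beta)$ has frequency $w/2$. The mean of $V$ is at most $1+wg/2$. The limit (12) is therefore at least $w(\beta-\gamma/\beta)/(2+wg)$. Let $\beta\to\gamma$ and $w\to\mu_m$.

*Upper bound.* Suppose $\hat\delta_1(\varepsilon)=0$. Gaussian smoothing preserves this condition and approximates $p$ in $L^1$. We may therefore assume that $p$ is continuous, so that $p(z)\le\gamma p(z')$ whenever $\|z-z'\|=1$.

Fix $0<\|a\|<1$, and put $u=p$, $v=T_ap$, and $\ell=\sqrt{1-\|a\|^2}$. Let $S$ and $B$ be the sections of the sets $S_t$ and $B_t$ of Lemma 1 by a hyperplane orthogonal to $a$. Almost every such section has finite measure. If $z\in S$, and $z'$ is a point of the hyperplane at distance $\ell$ from $z$, then
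$$u(z')\le\gamma v(z)\le t<u(z)\le\gamma v(z').$$
Thus $z'\in B$. We claim that this implies
$$|S|\le\mu_{m-1}(|S|+|B|).\tag{17}$$
This is a continuous analogue of an inequality for vertex-transitive graphs [16]. We prove it by the dead-leaves construction of stochastic geometry.

Assume $|S|>0$, and identify the hyperplane with $\mathbb R^{m-1}$. Take a unit-rate Poisson process of points $(y,\tau)\in\mathbb R^{m-1}\times(0,\infty)$. Say that $(y,\tau)$ covers $x$ if $x-y\in S\cup B$. Let $W$ be the set of $x$ whose earliest covering point exists and satisfies $x-y\in S$. Each $x$ lies in $W$ with probability $|S|/(|S|+|B|)$.

Almost surely the times $\tau$ are distinct, and then $W$ avoids distance $\ell$. To see this, suppose that $x,x'\in W$ are at distance $\ell$, and that $x$ is first covered no later than $x'$, by $(y,\tau)$. Then $x'-y\in B$. So $(y,\tau)$ is also the first point to cover $x'$, which contradicts $x'\in W$.

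By the reverse Fatou lemma, the expected upper density of $W$ is at least $|S|/(|S|+|B|)$. This proves (17). Integrating over hyperplanes and over $t$, and using (6), gives $d\le\mu_{m-1}(g+2d)$ for $d=\mathsf E_\gamma(u\|v)$. ∎

## Appendix G: Proof of Theorem 6

*Upper bound in part 1.* Write $\Phi(x,y)=\|\iota(x)-\iota(y)\|^2$. The map $\iota$ is continuous, so we may take the Hilbert space to be separable. Since $\Phi$ is homogeneous of degree one,
$$\|\iota(4^{-j})-\iota(4^{-j-1})\|=2^{-j}\|\iota(1)-\iota(1/4)\|.$$
Hence $\iota(4^{-j})$ converges. Translate the limit to the origin and set $\iota(0)=0$. Then $\|\iota(x)\|^2=x\,\Phi(1,0)<\infty$.

It follows that $F=\iota\circ p$ is a radial, square-integrable, Hilbert-valued function. By (4) and Plancherel's theorem,
$$D_f(p\|T_ap)=2\int\big(1-\Omega_m(\|a\|\|\xi\|)\big)\|\widehat F(\xi)\|^2\,d\xi.$$
This gives $K_m(f)\le\kappa_m$.

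In the definition of $\kappa_m$, the ratio is at most $1$ if $r'$ precedes the first minimum of $\Omega_m$. Otherwise it is at most $(1+\eta_m)/(1-\eta_m)$.

*Lower bounds in parts 1 and 2.* Take $x_1,\dots,x_N>0$ and real $c_i$ with $\sum_ic_i=0$ and $|c_i|\le1/N$. Let $\Psi(t,\cdot)$ take the values $x_i$ on consecutive intervals of lengths $1/N+c_i\cos2\pi t$. For the pair $(X,Y)$ in (14),
$$\mathbb E\Phi(X,Y)=\Phi_0+\tfrac12\Phi_1\,\Omega_m(2\pi s),$$
where
$$\Phi_0=N^{-2}\sum_{i,j}\Phi(x_i,x_j),\qquad\Phi_1=\sum_{i,j}c_ic_j\Phi(x_i,x_j).$$
The denominator in (13) does not depend on $s$.

If $f$ is not Hilbertian, we can arrange $\Phi_1>0$, and then $\Phi_0>0$. Comparing $s\to0$ with $s'\to\infty$ gives $K_m(f)\ge1+\Phi_1/(2\Phi_0)$. This proves part 2.

For part 1, take $N=2$, $c=(1/2,-1/2)$, and $\Phi(x_1,x_2)>0$, which is possible because $f$ is not affine. Then $\Phi_1=-\Phi_0$. Let $2\pi s$ minimize $\Omega_m$, and let $s'\to\infty$. This gives $K_m(f)\ge1+\eta_m/2$.

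If $f''(1)>0$, take instead $\Psi(t,\xi)=1+\zeta\cos2\pi t$. As $\zeta\to0$,
$$\mathbb E\Phi(X,Y)=\tfrac12f''(1)\,\zeta^2\big(1-\Omega_m(2\pi s)\big)+o(\zeta^2).$$
Comparing arbitrary lengths $s\le s'$ gives $K_m(f)\ge\kappa_m$.

*Part 3.* For the KL-divergence, $\Phi(x,y)=\frac12(x-y)\log(x/y)$. Use (15) with $x_+=\alpha^{-2/3}$ and $x_-=e^{-x_+}$, and let $\alpha\to0$. Then $\mathbb EX\to1$. In the long-shift limit,
$$\mathbb E\Phi(X,Y)=O(\alpha x_+\log x_++\alpha^2x_+^2)\longrightarrow0.$$
In the short-shift limit,
$$\mathbb E\Phi(X,Y)=\alpha\,\Phi(x_+,x_-)\sim\tfrac12\alpha^{-1/3}\longrightarrow\infty.$$
Lemma 2 and (13) now provide the required density. ∎
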